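# Certifying Information Surplus to Any Accuracy in Deterministic Polynomial Time at Bounded Peak SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

If two noisy parameter groups jointly reveal more about a fact than the sum of what they reveal separately, can this always be certified efficiently? An existing Gram-matrix certificate has third-order error at low signal-to-noise ratio (SNR), but it can miss a positive surplus at every noise level. We give a deterministic algorithm that encloses the surplus of any finite source in an interval of any requested width $\varepsilon$. For every fixed bound on the peak SNR, its running time is polynomial in the input length and $1/\varepsilon$. The number of states, their rank, and the parameter dimension are unrestricted. The method expands the reciprocal of a partition function along adaptive Gaussian observations and compresses the expansion after each step. We also obtain closed-form certificates of every order at low SNR, with explicit constants. Finally, computing the surplus to exponential precision is #P-hard even at small peak SNR. The dependence on $1/\varepsilon$ therefore cannot be made polylogarithmic unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

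## 1 Introduction

Anonymous (2026) measures how a learned fact $F$ is shared between noisy observations $Y_1,Y_2$ of two parameter groups by the surplus

$$\Delta_F=I(F;Y_1,Y_2)-I(F;Y_1)-I(F;Y_2).$$

Propositions 1 and 2 of that paper give a computable bound $B_F\le\Delta_F$ whose gap is $O(t^3)$ as the SNR $t$ tends to zero. If a covariance coefficient $\Gamma_F$ is positive, then $B_F>0$ for sufficiently small $t$. The constants depend on the source, and at a given noise level the bound cannot be refined.

We replace this asymptotic guarantee by one that holds at finite noise. Let $s$ be the largest squared distance between joint signals, in units of the noise variance.

- **Any accuracy (Theorem 1, the main result).** For every fixed $s$, a two-sided enclosure of width $\varepsilon$ is computable deterministically in time polynomial in the input length and $1/\varepsilon$. Every nonzero surplus thus has its sign certified, with no condition on $\Gamma_F$.
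- **Any order (Proposition 1).** For each $k\ge2$, a closed-form bound has gap at most $(9/k)(ks)^ke^{k^2s}$, which is $O(t^k)$ for fixed signals.
- **A limit on precision (Proposition 3).** Computing polynomially many digits of $\Delta_F$ is #P-hard, even for a uniform source, a balanced binary target, and $s\le1$.

Like $B_F$, the new certificates use the signals only through their Gram matrices.

## 2 Related work

The closest work is Anonymous (2026), from which we take the problem, the Gram-matrix input, and the requirement of rational enclosures. Other closed-form mixture-entropy bounds also have a gap fixed by the channel (Huber et al., 2008; Kolchinsky & Tracey, 2018; Lee, 2026).

Convergent polynomial approximations are given by Dahlke & Pacheco (2023) and Joudeh & Škorić (2025). At degree $k$ they expand a power of an $n$-component mixture into $\binom{n+k-1}{k}$ terms. Tensor Gauss–Hermite quadrature has cost exponential in the dimension (Shim, 2026). Monte Carlo integration avoids that cost, but its guarantees are probabilistic (Goldfeld et al., 2018). We know of no earlier deterministic, fully polynomial guarantee for this problem at unrestricted rank.

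Related Gaussian integrals have been derandomized. Meka (2015) approximates the expected supremum of $n$ Gaussian variables to relative error $\varepsilon$ at cost $n^{\widetilde O(1/\varepsilon^2)}$. Barvinok (2026) gives quasi-polynomial algorithms for a class of exponential integrals. Yi (2026) obtains fully polynomial schemes for dense counting problems whose Gaussian moment matrices have entries $O(1/n)$. Our covariances need only bounded diagonal entries.

Several ingredients are borrowed. Estimating a reciprocal by a geometric series of unbiased estimates appears in Booth (2007) and Lyne et al. (2015). Decomposing a measure by noisy observations is the idea behind stochastic localization (Eldan, 2013), and our updates are those of Kalman (1960). The compression is the greedy form of Maurey's lemma (Jones, 1992; Barron, 1993). Alternating expansion with compression resembles the recombination method of Litterer & Lyons (2012). Our contribution is an adaptive expansion that contracts geometrically while the densities it must retain stay polynomially bounded in $1/\varepsilon$.

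## 3 Problem formulation

**Source and observations.** Let $U\in[n]=\{1,\dots,n\}$ have positive rational probabilities $w_a$, and let $F=f(U)$. We do not require a uniform source or a binary target. After noise whitening,

$$Y_i=\mu_i(U)+Z_i,\qquad i=1,2,$$

where $Z_1,Z_2$ are standard Gaussian and $U,Z_1,Z_2$ are independent. Information is measured in nats.

**Signal strength.** The *peak SNR* is

$$s=\max_{a,b}\sum_{i=1}^2\|\mu_i(a)-\mu_i(b)\|^2 .$$

Anonymous (2026) takes $U$ uniform and $\mu_i=\sqrt t\,X_i$, with $X_i$ centered and $\mathbb E\|X_i\|^2=1$. In that normalization $s$ is proportional to $t$, and $s\le4nt$.

**The earlier certificate.** The bound $B_F$ starts from the surplus $\Delta_G$ obtained by replacing each mixture entropy with that of its moment-matched Gaussian. It subtracts order-two Rényi divergences between certain mixtures and their Gaussians, including the unconditional joint mixture. Its detection condition is positivity of

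$$\Gamma_F=\mathbb E\|\operatorname{Cov}(X_1,X_2\mid F)\|_{\rm Fr}^2-\|\operatorname{Cov}(X_1,X_2)\|_{\rm Fr}^2 .$$

**Certification problem.** The input consists of $w$, $f$, and the rational Gram matrices $G_1,G_2$ of the means. The joint observation has Gram matrix $G_1+G_2$. Write $\ell$ for the input length in bits. Given a tolerance $\varepsilon$, always the reciprocal of a positive integer, we seek rational numbers satisfying

$$b_{\rm lo}\le\Delta_F\le b_{\rm hi},\qquad b_{\rm hi}-b_{\rm lo}\le\varepsilon. \tag{1}$$

## 4 Certificates of every order

### 4.1 Centered partition functions

A *centered partition function of scale $s$* is

$$L(g)=\sum_{b=1}^m p_be^{g_b},\qquad g\sim\gamma=\mathcal N(0,K),$$

where $p$ is a probability vector, $Kp=0$, and $K_{bb}\le s$ for all $b$. The law $\gamma$ is carried by the hyperplane $p^{\mathsf T}g=0$. On that hyperplane, Jensen's inequality gives

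$$L(g)\ge1. \tag{2}$$

**Lemma 1 (Reduction).** *There are an explicit constant $c_0$, rational coefficients $c_r$, and centered partition functions $L_r$ of scale $s$, each with at most $n$ terms, such that*

$$\Delta_F=c_0+\sum_{r=1}^{6n}c_r\,\mathbb E\ln L_r,\qquad \sum_{r=1}^{6n}|c_r|=6. \tag{3}$$

*Proof.* Fix one of the three observations and denote its means by $\mu_a$. For a state $a$ and a nonempty set $\mathcal I\subseteq[n]$, put

$$C_{a,\mathcal I}=\sum_{b\in\mathcal I}w_be^{-\|\mu_b-\mu_a\|^2/2},\qquad p_b=\frac{w_be^{-\|\mu_b-\mu_a\|^2/2}}{C_{a,\mathcal I}}\quad(b\in\mathcal I).$$

Let $\bar\mu=\sum_bp_b\mu_b$ and $g_b=\langle\mu_b-\bar\mu,Z\rangle$. Convexity gives $\|\mu_b-\bar\mu\|^2\le s$. These data therefore define a centered partition function $L_{a,\mathcal I}$ of scale $s$, and the Gram matrix determines its covariance.

With $\phi$ the standard Gaussian density,

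$$\sum_{b\in\mathcal I}w_b\phi(\mu_a+Z-\mu_b)=\phi(Z)\,C_{a,\mathcal I}\,e^{\langle\bar\mu-\mu_a,Z\rangle}L_{a,\mathcal I}.$$

The linear exponent has mean zero. Writing $\mathcal I_a=\{b:f(b)=f(a)\}$, Bayes' rule gives

$$H(F\mid Y)=\sum_aw_a\left[\ln\frac{C_{a,[n]}}{C_{a,\mathcal I_a}}+\mathbb E\ln L_{a,[n]}-\mathbb E\ln L_{a,\mathcal I_a}\right].$$

Substitute this into $\Delta_F=H(F\mid Y_1)+H(F\mid Y_2)-H(F\mid Y_1,Y_2)-H(F)$. □

### 4.2 Closed-form bounds

Let $T_j(x)=\sum_{i=1}^j(-1)^{i-1}x^i/i$. For $x\ge0$,

$$\ln(1+x)-T_j(x)=(-1)^j\int_0^x\frac{u^j}{1+u}\,du .$$

By (2), $\mathbb ET_j(L-1)$ bounds $\mathbb E\ln L$ from below for even $j$ and from above for odd $j$. It has a closed form because

$$\mathbb EL^j=\sum_{b_1,\dots,b_j}p_{b_1}\cdots p_{b_j}\exp\Big(\tfrac12\sum_{r,r'=1}^jK_{b_rb_{r'}}\Big).$$

Define $B_F^{(k)}$ by replacing each $\mathbb E\ln L_r$ in (3) with $\mathbb ET_j(L_r-1)$. Choose $j\in\{k-1,k\}$ even when $c_r>0$ and odd when $c_r<0$. For fixed $k$, this expression has $O(n^{k+1})$ terms.

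**Proposition 1 (Arbitrary low-SNR order).** *For every channel and every $k\ge2$,*

$$0\le\Delta_F-B_F^{(k)}\le\frac9k\,(ks)^ke^{k^2s}. \tag{4}$$

*Proof.* The choice of parities gives the first inequality. Each replacement has error at most $\mathbb E(L-1)^k/k$. Centering gives

$$L-1=\sum_bp_b(e^{g_b}-1-g_b)\le\tfrac12\sum_bp_b\,g_b^2\max(1,e^{g_b}).$$

Apply Jensen's inequality, Cauchy–Schwarz, and $(4k-1)!!\le(2k)^{2k}$ to obtain

$$\mathbb E(L-1)^k\le2^{-k}\big((4k-1)!!\,s^{2k}\big)^{1/2}\big(1+e^{2k^2s}\big)^{1/2}\le\sqrt2\,(ks)^ke^{k^2s}.$$

The result follows from (3) and $6\sqrt2<9$. □

### 4.3 An interaction missed by the earlier bound

Let $\vartheta$ be uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and let $\sigma=1-2F$ be an independent fair sign. Take

$$X_1=(\cos\vartheta,\sin\vartheta),\qquad X_2=\sigma\cos2\vartheta .$$

This is a normalized, uniform, eight-state source. Both classes have mean zero and joint covariance $\operatorname{diag}(1/2,1/2,1)$, so $\Gamma_F=\Delta_G=0$. The joint mixture is not Gaussian. Hence $B_F<0$ for every $t>0$.

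Each observation alone is independent of $F$. The statistic $R=Y_2(Y_{1,1}^2-Y_{1,2}^2)$ has $\mathbb E[\sigma R]=t^{3/2}$. Since $Y_1$ and $Y_2$ are independent, $\mathbb ER^2=(1+t)(2+t)^2$. Pinsker's inequality and Cauchy–Schwarz give

$$\Delta_F\ge\tfrac12\,\mathbb E\big[\mathbb E(\sigma\mid Y_1,Y_2)^2\big]\ge\frac{t^3}{2(1+t)(2+t)^2}>0 .$$

By (4), $B_F^{(4)}$ certifies this surplus for all sufficiently small $t$. Theorem 1 below certifies it for every $t>0$.

## 5 An expansion that converges at every noise level

At fixed $s$, the right side of (4) eventually grows with $k$. The obstruction is that a nonconstant $L$ is unbounded. The same obstruction defeats the geometric series $1/L=c\sum_j(1-cL)^j$ for every constant $c$. We therefore let $c$ adapt to noisy observations of $g$.

Fix a centered partition function $L$. In this section and the next, round $s$ up to a positive integer and set

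$$\eta=8^{-(1+s)},\qquad \lambda=\frac{\eta}{4(1+s)},\qquad \kappa=1-\frac\eta4 .$$

**Nodes.** A *node* is a Gaussian law $\nu=\mathcal N(y,\Sigma)$ together with a score $q\ge0$. The root is $\gamma$, with score zero. For a coordinate $b$ and $\xi\in\mathbb R$, put $u=1+\Sigma_{bb}$ and define the child $\nu_{b,\xi}$ by

$$y'=y+\frac{\xi}{u}\Sigma e_b,\qquad \Sigma'=\Sigma-\frac{\Sigma e_be_b^{\mathsf T}\Sigma}{u},\qquad q'=q+\xi^2. \tag{5}$$

This is the conditional law of $g\sim\nu$ given $g_b+\zeta=y_b+\xi$, where $\zeta$ is an independent standard Gaussian. Every descendant of the root has $0\preceq\Sigma\preceq K$, so $1\le u\le1+s$. Bayes' rule gives

$$\frac{d\nu_{b,\xi}}{d\nu}(g)=\sqrt u\,\exp\left(\frac{\xi^2}{2u}-\frac{(y_b+\xi-g_b)^2}{2}\right). \tag{6}$$

A node at depth $j$ with score $q$ therefore satisfies

$$\frac{d\nu}{d\gamma}\le(1+s)^{j/2}e^{q/2}. \tag{7}$$

This bound involves neither $m$ nor the rank of $K$. It also shows that every node is carried by the hyperplane $p^{\mathsf T}g=0$. By (2), the *value*

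$$V(\nu)=\int\frac{d\nu}{L}$$

lies in $[0,1]$. Our first goal is to compute $V(\gamma)=\mathbb E[1/L]$.

**Lemma 2 (Contracting identity).** *Given a node $\nu=\mathcal N(y,\Sigma)$, draw $b$ with probability $\pi_b=p_be^{y_b}/L(y)$, and then draw $\xi\sim\mathcal N(0,1+\Sigma_{bb})$. Put $A(\xi)=1-\eta e^\xi$. Then*

$$\boxed{V(\nu)=\frac{\eta\sqrt e}{L(y)}+\mathbb E\big[A(\xi)\,V(\nu_{b,\xi})\big],\qquad \mathbb E\big[|A(\xi)|\,e^{\lambda\xi^2}\big]\le\kappa.} \tag{8}$$

*Moreover, for every $b$ and all real $\xi,\xi'$,*

$$|V(\nu_{b,\xi})-V(\nu_{b,\xi'})|\le s\,|\xi-\xi'|. \tag{9}$$

*Proof.* Take independent $g\sim\nu$, $b\sim\pi$, and $\zeta\sim\mathcal N(0,1)$, and set $\xi=g_b-y_b+\zeta$. The pair $(b,\xi)$ has the stated law, and

$$\mathbb E[e^\xi\mid g]=\sqrt e\sum_b\pi_be^{g_b-y_b}=\sqrt e\,\frac{L(g)}{L(y)} .$$

Conditioning on $g$ gives $\mathbb E[A(\xi)/L(g)]=V(\nu)-\eta\sqrt e/L(y)$. Conditioning on $(b,\xi)$ shows that the same expectation equals $\mathbb E[A(\xi)V(\nu_{b,\xi})]$. This proves the identity.

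Given $b$, the variance of $\xi$ is $u\le1+s$. Thus $\eta e^{2u}\le1$ and $4\lambda u\le\eta$, which give

$$\mathbb E[A(\xi)^2\mid b]=1-2\eta e^{u/2}+\eta^2e^{2u}\le1-\eta,$$

$$\mathbb E[e^{2\lambda\xi^2}\mid b]=(1-4\lambda u)^{-1/2}\le(1-\eta)^{-1/2}.$$

By Cauchy–Schwarz, the last expectation in (8) is at most $(1-\eta)^{1/4}\le\kappa$.

Finally, $\|\nabla(1/L)\|_1=1/L\le1$ on the hyperplane $p^{\mathsf T}g=0$. The two laws in (9) are carried by that hyperplane and differ by the translation $(\xi-\xi')\Sigma e_b/u$. Since $|\Sigma_{cb}|\le s$ for all $c$, this translation has supremum norm at most $s|\xi-\xi'|$. □

**Why compression is possible.** Iterating (8) gives error $\varepsilon$ after $O_s(\log(2/\varepsilon))$ steps, but the full tree is too large to enumerate. The factor $e^{\lambda\xi^2}$ lets us discard nodes whose score exceeds $O_s(\log(2/\varepsilon))$. By (7), the remaining densities are polynomially bounded in $1/\varepsilon$. The next section uses this to replace each level of the tree by polynomially many of its nodes.

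## 6 Computing and verifying the enclosure

A *list* $\mathcal S=\{(\alpha_i,\nu_i)\}$ is a family of nodes with signed coefficients. Define its value and weight by

$$V(\mathcal S)=\sum_i\alpha_iV(\nu_i),\qquad \|\mathcal S\|=\sum_i|\alpha_i|e^{\lambda q_i}.$$

Then $|V(\mathcal S)|\le\|\mathcal S\|$.

To round a coefficient *inward*, enclose it in a short dyadic interval and take the point of that interval nearest zero. This never increases the weight.

### 6.1 Compression using Gram matrices

Let $\rho_i=d\nu_i/d\gamma$. By (6), a product $\rho_i\rho_{i'}$ is an explicit constant times $\exp(-\frac12\sum_r(x_r-g_{b_r})^2)$, where $r$ runs over the observations defining the two nodes. With $K'=(K_{b_rb_{r'}})_{r,r'}$,

$$\mathbb E_\gamma\exp\Big(-\tfrac12\sum_r(x_r-g_{b_r})^2\Big)=\frac{\exp\big(-\frac12x^{\mathsf T}(I+K')^{-1}x\big)}{\sqrt{\det(I+K')}}. \tag{10}$$

All inner products between node densities in $L^2(\gamma)$ are therefore explicit, even when $K$ is singular.

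**Lemma 3 (Compression).** *Let $\mathcal S$ be a finite list with $\|\mathcal S\|\le1$ and all densities at most $D$, where $D\ge1$. Let $\delta>0$ and $N=\lceil20D^2/\delta^2\rceil$. In $N$ deterministic greedy steps, one obtains a list $\mathcal S'$ of at most $N$ entries, with nodes from $\mathcal S$ and rational coefficients, such that*

$$\|\mathcal S'\|\le\|\mathcal S\|,\qquad |V(\mathcal S')-V(\mathcal S)|\le\delta .$$

*Proof.* Delete zero coefficients. If none remain, return the empty list. Otherwise put

$$P=\|\mathcal S\|,\qquad h_i=\operatorname{sgn}(\alpha_i)Pe^{-\lambda q_i}\rho_i,\qquad \bar h=\sum_i\alpha_i\rho_i .$$

The function $\bar h$ is the convex combination of the $h_i$ with weights $|\alpha_i|e^{\lambda q_i}/P$. All these functions have $L^2(\gamma)$ norm at most $D$.

Start from $r_0=0$. At step $k$, the weighted average of $\langle r_k,h_i-\bar h\rangle$ is zero. Use (10) to evaluate each of these numbers within $1/4$, and choose an index $i$ with the smallest estimate. Its true value is at most $1/2$. For $r_{k+1}=r_k+h_i-\bar h$,

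$$\|r_{k+1}\|_2^2\le\|r_k\|_2^2+1+4D^2\le\|r_k\|_2^2+5D^2 .$$

After $N$ steps, the average of the chosen functions is within $D\sqrt{5/N}\le\delta/2$ of $\bar h$ in $L^2(\gamma)$.

Give each chosen node, counted with multiplicity, the coefficient $\operatorname{sgn}(\alpha_i)Pe^{-\lambda q_i}/N$. The resulting list has weight exactly $P$. Since $0<1/L\le1$, its value is within $\delta/2$ of $V(\mathcal S)=\langle\bar h,1/L\rangle$. Finish by rounding each coefficient inward within $\delta/(2N)$. □

### 6.2 The reciprocal

**Proposition 2 (Deterministic evaluation of $\mathbb E[1/L]$).** *Let $p$ and $K$ be rational, with total bit length $\ell$. Then $\mathbb E[1/L]$ can be computed deterministically within $\varepsilon$ in $\ell^{O(1)}(2/\varepsilon)^{\exp(O(1+s))}$ bit operations. The implied constants are absolute.*

*Proof.* Set

$$J=\frac4\eta\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\qquad \delta=\frac{\varepsilon}{10J},\qquad Q=\frac1\lambda\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad D=(1+s)^J2^{Q}.$$

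For $0\le j\le J$, we construct a rational number $a_j$ and a finite list $\mathcal S_j$ of depth-$j$ nodes satisfying

$$|V(\gamma)-a_j-V(\mathcal S_j)|\le5j\delta,\qquad \|\mathcal S_j\|\le\kappa^j. \tag{11}$$

Start with $a_0=0$ and $\mathcal S_0=\{(1,\gamma)\}$. Each round has five steps, and each step adds at most $\delta$ to the error.

1. **Expand.** Apply (8) to every node of $\mathcal S_j$. Evaluate $\sum_i\alpha_i\eta\sqrt e/L(y_i)$ within $\delta$, where $y_i$ is the mean of $\nu_i$. Add the result to $a_j$ to obtain $a_{j+1}$.

2. **Discretize.** Let $\bar\xi$ be $\xi$ rounded toward zero on the grid $(\delta/s)\mathbb Z$. For each parent $i$, coordinate $b$, and grid point $x$, give the child $(\nu_i)_{b,x}$ the coefficient
$$\alpha_i\,\pi_b\,\mathbb E\big[A(\xi)\mathbf 1\{\bar\xi=x\}\mid b\big],$$
where $\pi$ and the law of $\xi$ are those of the parent. By (8) and (9), the error is at most $\delta\kappa\sum_i|\alpha_i|\le\delta$. Since $|\bar\xi|\le|\xi|$, (8) also shows that this countable list has weight at most $\kappa\|\mathcal S_j\|\le\kappa^{j+1}$.

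3. **Prune.** Generate only the children with score at most $Q$. The omitted coefficients have total absolute value at most $e^{-\lambda Q}\le\delta$. Each parent retains at most $m(1+2s\sqrt Q/\delta)$ children.

4. **Round.** Round the retained coefficients inward, with total error at most $\delta$.

5. **Compress.** By (7), every retained density is at most $D$. Apply Lemma 3 to obtain $\mathcal S_{j+1}$.

Steps 3–5 do not increase the weight, so (11) follows by induction. Consequently,

$$|V(\gamma)-a_J|\le5J\delta+\kappa^J\le\frac\varepsilon2+e^{-\eta J/4}\le\varepsilon .$$

It remains to count bit operations. Each of $J$, $Q$, $1/\delta$, and $D$ is at most $(2/\varepsilon)^{\exp(O(1+s))}$. The list sizes and the number of inner products are polynomial in these quantities and $m$.

Every node covariance is a Schur complement $K-K_{\cdot\mathbf b}(I+K_{\mathbf{bb}})^{-1}K_{\mathbf b\cdot}$, where $\mathbf b$ lists at most $J$ observed coordinates. It is thus rational, with bit length polynomial in $\ell$ and $J$. By (5), each mean is a sum of at most $J$ rational vectors of polynomial bit length, and its entries are bounded by $sJ\sqrt Q$. Coefficients are rounded afresh in every round, so their lengths do not accumulate.

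For a grid cell $\mathcal C$, the expectation in step 2 equals

$$\Pr[\mathcal N(0,u)\in\mathcal C]-\eta e^{u/2}\Pr[\mathcal N(u,u)\in\mathcal C].$$

The only nonrational operations are therefore square roots, exponentials, and the scalar Gaussian distribution function. The last two are evaluated at arguments of size polynomial in $s,J,Q$, and polynomially many bits suffice. Bisection and power series with remainder bounds give the required enclosures in polynomial time. □

### 6.3 The surplus

**Theorem 1 (Fully polynomial certification).** *There are an absolute constant $C$ and a deterministic algorithm that, for every finite channel of Section 3 and every tolerance $\varepsilon$, returns an enclosure (1) using at most*

$$\boxed{\ell^{\,C}\,(2/\varepsilon)^{\exp(C(1+s))}}$$

*bit operations.*

*Proof.* Put $\varepsilon'=\varepsilon/40$ and consider one partition function in (3). Replace $p$ by a rational probability vector $\tilde p$ with $|\ln(\tilde p_b/p_b)|\le\varepsilon'$ for all $b$. This needs a number of bits polynomial in $\ell$, $s$, and $\log(1/\varepsilon')$, and it changes $\ln L$ by at most $\varepsilon'$ pointwise.

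Recenter the means at $\sum_b\tilde p_b\mu_b$. This changes $\ln L$ by a mean-zero linear function, preserves the scale $s$, and makes $K$ rational.

For $\tau\in[0,1]$, let $L_\tau=1-\tau+\tau L$. This is again a centered partition function of scale $s$, with one extra coordinate that is identically zero. We have

$$\mathbb E\ln L=\int_0^1h(\tau)\,d\tau,\qquad h(\tau)=\mathbb E\frac{L-1}{L_\tau}=\frac{1-\mathbb E[1/L_\tau]}{\tau}\quad(\tau>0).$$

By (2), $h$ is nonincreasing and $0\le h\le\mathbb EL\le2^s$. With $N=2^s/\varepsilon'$, the right Riemann sum satisfies

$$\left|\mathbb E\ln L-\sum_{i=1}^N\frac{1-\mathbb E[1/L_{i/N}]}{i}\right|\le\varepsilon' .$$

Use Proposition 2 to evaluate each reciprocal within $\varepsilon'/N$. The original $\mathbb E\ln L$ is then known within $3\varepsilon'$.

Do this for every term of (3), and evaluate $c_0$ within $2\varepsilon'$. The resulting rational number is within $6\cdot3\varepsilon'+2\varepsilon'=\varepsilon/2$ of $\Delta_F$. Return the interval of radius $\varepsilon/2$ around it. The $6nN$ calls to Proposition 2 give the stated cost. □

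**Corollary 1 (Completeness).** *If $\Delta_F\ne0$, its sign can be certified. For fixed $s$, the time is polynomial in $\ell$ and $1/|\Delta_F|$.*

*Proof.* Run Theorem 1 with $\varepsilon=1/2,1/4,\dots$. The interval excludes zero once $\varepsilon<|\Delta_F|$. □

For a fixed tolerance, the average-power normalization of Anonymous (2026) suffices, with no assumption on the peak SNR.

**Corollary 2 (Fixed noise level and tolerance).** *Suppose $F$ is binary and $\mathbb E\|\mu_i(U)\|^2\le t$ for $i=1,2$. Then (1) can be computed deterministically in time $c(t,\varepsilon)\,\ell^{O(1)}$, with an absolute exponent.*

*Proof.* Let $h_{\rm b}$ be binary entropy. Choose a rational $\theta\in(0,1/2]$ with $h_{\rm b}(\theta)+\theta\ln2\le\varepsilon/12$. Move to the origin every joint signal whose squared norm exceeds $2t/\theta$. The new channel has peak SNR at most $8t/\theta$. The indicator $E$ of a moved state has $\Pr[E=1]\le\theta$ by Markov's inequality.

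In either channel, conditioning on $E$ lowers $H(F\mid Y)$ by an amount in $[0,h_{\rm b}(\theta)]$. The channels agree given $E=0$, so their values of $H(F\mid Y,E)$ differ by at most $\theta\ln2$. Each of the three mutual informations thus changes by at most $\varepsilon/12$, and the surplus by at most $\varepsilon/4$. Apply Theorem 1 with tolerance $\varepsilon/2$, and widen the interval by $\varepsilon/4$ on each side. □

## 7 Why exponential precision is hard

**Proposition 3 (Hardness).** *Given a channel and an integer $d$ in unary, computing $\Delta_F$ within $2^{-d}$ is #P-hard under polynomial-time Turing reductions. This holds even when $U$ is uniform, $F$ is balanced and binary, $\mu_1=\mu_2$, and $s\le1$.*

*Proof.* Counting the independent sets of a graph is #P-complete (Provan & Ball, 1983). By taking complements and summing over sizes, it suffices to count the $k$-cliques of an $m$-vertex graph for $2\le k\le m$.

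**Channels.** Let $W$ be the adjacency matrix and $M=\binom k2$. For a small rational $t>0$ to be chosen later, put $\beta=t/(Mm)$. For each $j\in\{0,\dots,M\}$, take vectors $v_1,\dots,v_m$ with Gram matrix $tI+j\beta W$. This matrix is positive semidefinite because $\|W\|\le m$.

Let $F$ be a fair bit, and let $\theta\in\{i/(4M):0\le i\le2M\}$. If $F=0$, the signal is zero. If $F=1$, it is a uniformly chosen $v_a$ with probability $\theta$, and zero otherwise. A uniform source on $8Mm$ states realizes this law. Write $I_{j,\theta}(t)$ for the information about $F$ in one noisy observation.

**Expansion.** The likelihood ratio between the classes is $1+\theta X_j$, where

$$X_j=\frac1m\sum_ae^{\langle v_a,Z\rangle-t/2}-1 .$$

Hence $I_{j,\theta}(t)=\mathbb E\psi(\theta X_j)$, with

$$\psi(x)=\tfrac12\big[(1+x)\ln(1+x)-(2+x)\ln(1+x/2)\big].$$

We have $\psi(0)=\psi'(0)=0$ and, for $r\ge2$,

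$$\psi^{(r)}(x)=\tfrac12(-1)^r(r-2)!\,\big[(1+x)^{1-r}-(2+x)^{1-r}\big].$$

The Taylor coefficients at zero therefore satisfy $|\psi_r|\ge1/(4r^2)$. Also, $|\psi^{(r)}(x)|/r!\le2^r$ for $x\ge-1/2$.

For $t\le1$ and real $z$, we have $|e^{\sqrt t z-t/2}-1|\le\sqrt t\,e^{2|z|}$. Jensen's inequality gives $\mathbb E|X_j|^r\le2e^{2r^2}t^{r/2}$. Since $\theta\le1/2$ and $X_j\ge-1$, Taylor's theorem yields, for every $R\ge2$,

$$\Big|I_{j,\theta}(t)-\sum_{r=2}^R\psi_r\theta^r\,\mathbb EX_j^r\Big|\le2e^{2(R+1)^2}t^{(R+1)/2}. \tag{12}$$

**From surplus to information.** Give both groups this same signal, and suppress $j,\theta$. Two independent observations are equivalent to one at twice the SNR, so the surplus is $\Delta(t)=I(2t)-2I(t)$. The peak SNR is at most $4t$. Telescoping gives

$$I(t)=2^NI(2^{-N}t)+\sum_{i=0}^{N-1}2^i\Delta(2^{-i-1}t).$$

By (12) with $R=2$, the first term is computable within $O(2^{-N/2})$ from the explicit second moment of $X_j$. Polynomially many digits of the surpluses thus give polynomially many digits of $I_{j,\theta}(t)$.

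**Recovering the count.** Compute every $I_{j,\theta}(t)$ within $t^{M+1}$. Apply (12) with $R=2M\ge k$, and interpolate at the $2M+1$ values of $\theta$. Their spacing is $1/(4M)$, so this recovers $\mathbb EX_j^k$ within $2^{\operatorname{poly}(m)}t^{M+1/2}$. The polynomial does not depend on $t$.

For each $r$,

$$\mathbb E(1+X_j)^r=m^{-r}\sum_{a_1,\dots,a_r}\exp\Big(\sum_{i<i'}\langle v_{a_i},v_{a_{i'}}\rangle\Big).$$

A pair of equal indices contributes a factor $e^t$, an adjacent pair contributes $z_j=e^{j\beta}$, and any other pair contributes $1$. By the binomial theorem, $\mathbb EX_j^k=\mathcal P(z_j)$ for a polynomial $\mathcal P$ of degree at most $M$ that does not depend on $j$. Only ordered $k$-cliques contribute to degree $M$. Lagrange's formula gives

$$\frac{k!}{m^k}\,\#\{k\text{-cliques}\}=\sum_{j=0}^M\frac{\mathbb EX_j^k}{\prod_{i\ne j}(z_j-z_i)} .$$

Each denominator has absolute value at least $\beta^M=(t/(Mm))^M$. The count is thus determined within $2^{\operatorname{poly}(m)}\sqrt t$. Choose $t=2^{-\operatorname{poly}(m)}\le1/4$ small enough that this error is below $1/4$, and round to the nearest integer. All inputs and precisions have polynomial length. □

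## 8 Discussion and conclusion

The Gram matrices that give a third-order lower bound also suffice to enclose the surplus to any accuracy. At bounded peak SNR, this takes deterministic time polynomial in the input length and $1/\varepsilon$, whatever the rank of the states. The proof evaluates each $H(F\mid Y)$ separately. It therefore also covers a single mutual information and, with $F=U$, the entropy of a unit-covariance Gaussian mixture.

The exponent of $1/\varepsilon$ in Theorem 1 grows exponentially with $s$. We do not prove a fully polynomial bound that is uniform over all peak SNRs, and the sign procedure does not terminate when $\Delta_F=0$.

The constants are large, and we have not implemented the algorithm or rerun the transformer experiment. Where $B_F$ is already positive, it remains the cheaper certificate. The maximum of $B_F$, $B_F^{(k)}$, and $b_{\rm lo}$, expressed in the same units, is always a valid lower bound.
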